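# The price of a single pseudoinverse: an efficiency bound for confidence intervals in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pseudoinverse produces debiased lasso intervals for all $p$ coefficients from one $n\times n$ weight matrix, whereas competing methods solve a separate problem for each coefficient. We determine what this economy costs. Consider Gaussian regressors whose precision matrix $\Omega$ has bounded absolute row sums, with $p>n$ of the same order. We find the exact minimal average variance of valid intervals over all design-dependent weight matrices and diagonal scalings. It equals the usual efficiency bound plus an explicit excess. For autoregressive regressors, the excess is the implicit ridge penalty of the pseudoinverse times the variance of the eigenvalues of $\Omega$. The bound can be attained without knowing $\Omega$. When $p/n$ diverges and regressors are locally correlated, no weight matrix gives valid intervals of length $O(n^{-1/2})$. In particular, a bounded condition number does not justify root-$n$ intervals based on the Moore-Penrose inverse, ridge regression or random least squares.

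**Keywords:** high-dimensional regression, debiased lasso, pseudoinverse, efficiency bound

**JEL codes:** C12, C13, C55

## 1 Introduction

Researchers who have more regressors than observations often want an interval for every coefficient. The usual route corrects the lasso with a $p\times n$ approximate inverse $M$ of the regressor matrix $X$. Boot and Nibbering (2017) propose three convenient choices: the Moore-Penrose inverse, ridge regression and random least squares, each with a diagonal scaling. All three can be written as $M=DX'K$, where $D$ is diagonal and a single $n\times n$ matrix $K$ serves every coefficient.

This paper asks how short valid intervals of that form can be. We allow $D$ and $K$ to be arbitrary functions of $X$ and of the population covariance matrix $\Sigma=\Omega^{-1}$. The answer therefore applies to every regularization of the pseudoinverse that has this form.

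Earlier work falls into two strands. The first builds each row of $M$ separately (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). It attains the variance $\sigma^2\Omega_{jj}/n$, which is optimal for sparse $\Omega$ (Janková and van de Geer, 2018), although not for every $\Omega$ (van de Geer, 2019).

The second strand shares one matrix among all coefficients. Bühlmann (2013) obtains conservative tests from a ridge projection, and Wang and Leng (2016) screen variables with the pseudoinverse. Li and Sur (2023) show that a scalar adjustment suffices for rotationally invariant designs. Related work transforms the observations to reduce correlation between regressors (Jia and Rohe, 2012; Sasmal et al., 2016). Nouraie and Muller (2026) describe what exact decorrelation must sacrifice when $X$ has full column rank. To our knowledge, the best variance bound available for this strand when $p>n$ is the one inherited from the first.

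We make three contributions. First, we derive the exact efficiency bound for a shared weight matrix when $p$ is proportional to $n$. It exceeds the usual bound whenever the regressors are correlated. The lower bound requires only nominal coverage when $\beta$ has one nonzero entry.

Second, we attain the bound. We give the optimal weight matrix in closed form, and a program that does as well using only $X$.

Third, we show that a shared matrix fails when $p/n\to\infty$. For locally correlated regressors, the variance must be inflated by a factor of order at least $\min(p/n,\log p)$. This order is sharp up to $p\asymp n\log p$. Beyond that point, valid intervals are no shorter in order than the error bound of the uncorrected lasso. The guarantees that Boot and Nibbering (2017) state under a bounded condition number thus cannot hold in that generality, and no other choice of $K$ restores them.

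Section 2 defines the methods and Section 3 states the results. Section 4 evaluates the bound in two examples, including the Toeplitz design of Boot and Nibbering. Section 5 concludes. Proofs are in the appendices.

## 2 Methods

This section defines the intervals, the class of approximate inverses and its optimal member. We write $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius, nuclear and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$, and $\langle F,G\rangle=\operatorname{tr}F'G$.

### 2.1 General framework

The model is

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $\varepsilon$ is independent of $X=(x_1,\dots,x_p)$. To isolate the role of $M$, we treat $\sigma$ as known. The lasso $\hat\beta$ minimizes $\|y-Xb\|^2/(2n)+\lambda\|b\|_1$.

Let $M$ have rows $m_j'$ with $m_j'x_j=1$. The corrected estimator is

$$\hat\beta^c=\hat\beta+M(y-X\hat\beta)=\beta+M\varepsilon+(MX-I)(\beta-\hat\beta). \tag{1}$$

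The interval for $\beta_j$ is $\mathcal I_j=\hat\beta_j^c\pm z_{\alpha/2}\,\sigma\|m_j\|$, for a fixed $\alpha\in(0,1)$. We call $M$ *valid at sparsity $s$* if

$$\liminf_{n\to\infty}\ \min_j\ \inf_{\|\beta\|_0\le s}\Pr(\beta_j\in\mathcal I_j)\ge1-\alpha .$$

The probability is over both $X$ and $\varepsilon$. We measure length by the average normalized variance

$$V(M)=\frac1p\sum_{j=1}^p n\|m_j\|^2 .$$

The usual efficiency bound corresponds to $\bar\omega=\operatorname{tr}(\Omega)/p$.

### 2.2 Shared weight matrices

A *shared-weight rule* is a matrix

$$M=DX'K,\qquad D=\operatorname{diag}\big(1/x_j'Kx_j\big). \tag{2}$$

The $n\times n$ matrix $K$ may depend on $X$ and $\Sigma$, but not on $y$. It need not be symmetric or positive definite, and no bounds are imposed on $D$ or $K$.

The Moore-Penrose inverse has $K=(XX')^{-1}$, and ridge regression has $K=(XX'+\tau I)^{-1}$. Random least squares starts from $E_R[R(R'X'XR)^{-1}R']X'$ with Gaussian $R$. Reflection in the row space of $X$ preserves both $XR$ and the law of $R$. The columns of this expectation therefore lie in the row space, so it also has the form $X'K$.

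### 2.3 The optimal weight matrix

Let $A=\operatorname{diag}(a_1,\dots,a_p)$ be nonsingular. It will play the role of $D^{-1}$. Define $\gamma_A>0$, $T_A$ and $t_A$ by

$$T_A=(I+\gamma_AA\Omega A)^{-1},\qquad \operatorname{tr}T_A=n,\qquad t_A=\frac1p\operatorname{tr}(A\Omega).$$

The number $\gamma_A$ is the implicit ridge penalty of the pseudoinverse of $XA^{-1}$ (Hastie et al., 2022). Set

$$v(A)=\bar\omega+\gamma_A\Big(\frac1p\operatorname{tr}\big[(A\Omega)^2\big]-t_A^2\Big),\qquad V^*=\inf_Av(A). \tag{3}$$

The term in parentheses is the variance of the eigenvalues of $A\Omega$, which are real. The function $v$ is invariant to the scale of $A$.

Let $P_A$ be the orthogonal projection onto the column space of $A^{-1}X'$, and define

$$M_A=\frac1nP_A\Lambda_AX',\qquad \Lambda_A=\Omega+\gamma_AA\Omega\,(A\Omega-t_AI). \tag{4}$$

This matrix has the form $A^{-1}X'K$, and $\operatorname{tr}\Lambda_A=p\,v(A)$. Without the restriction (2) one would use $\Omega X'/n$. Projecting that matrix introduces a bias, which the second term of $\Lambda_A$ removes.

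### 2.4 A rule that does not use the covariance matrix

Consider the program

$$\min_{D,K}\ \|DX'K\|_F\quad\text{subject to}\quad\|DX'KX-I\|_{\max}\le\mu, \tag{5}$$

with $D$ diagonal. It adapts the program of Javanmard and Montanari (2014) to a shared matrix. For fixed $D$ it is a convex quadratic program.

Take a solution within a factor $1+1/n$ of the infimum, and rescale its rows so that $m_j'x_j=1$. Call the result $\hat M$. If (5) is infeasible, use the scaled Moore-Penrose inverse.

## 3 Theoretical results

This section lists the assumptions, states the efficiency bound and describes its size. It then treats designs with far more regressors than observations.

### 3.1 Assumptions

**Assumption 1.** The rows of $X$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$. Further, $p>n$, $\log p=o(n)$, and $\lambda=c_\lambda\sigma\sqrt{\log p/n}$ for a constant $c_\lambda\ge6\sqrt\kappa$.

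**Assumption 2.** The ratio $p/n$ stays in a compact subset of $(1,\infty)$.

**Assumption 3.** The row sums $\sum_k|\Omega_{jk}|$ are bounded by a constant.

Assumption 3 is used only for the lower bound, where some such condition is necessary. If all correlations are $O(\sqrt{\log p/n})$, then $K=I$ is valid and has normalized variances close to $1/\Sigma_{jj}$. These can be well below $\Omega_{jj}$.

### 3.2 The efficiency bound

**Theorem 1.** *Under Assumptions 1–3, every shared-weight rule that is valid at sparsity one satisfies*

$$V(M)\ge V^*-o_P(1).$$

Let $\mathcal A_L$ be the set of diagonal matrices with $1/L\le|a_j|\le L$ for all $j$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $1\le s=o(\sqrt n/\log p)$. Choose $\mu$ such that*

$$\sqrt{\log p/n}\ll\mu\ll\frac1{s\sqrt{\log p}} .$$

*Then $\hat M$ is valid at sparsity $s$, and $V(\hat M)\le V^*+o_P(1)$. If $D$ in (5) is held at $A^{-1}$, for a deterministic $A\in\mathcal A_L$ with $L$ fixed, the same holds with $v(A)$ in place of $V^*$.*

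Under Assumptions 1–3, $V^*$ is thus the exact efficiency bound, and knowledge of $\Sigma$ does not improve it.

The proof of Theorem 1 follows the Gauss-Markov argument. Validity forces $n\langle M,M_A\rangle\approx\operatorname{tr}\Lambda_A\approx n\|M_A\|_F^2$ for $A=D^{-1}$, so $M-M_A$ is nearly orthogonal to $M_A$. The difficulty is that $A$ has $p$ entries chosen after seeing $X$, and their ratios are unrestricted.

### 3.3 Size of the excess variance

**Proposition 1.** *Under Assumption 1 there are $c,C>0$, depending only on $\kappa$, such that*

$$c\Big(\frac1n-\frac1p\Big)\sum_{j\ne k}\Sigma_{jk}^2\ \le\ V^*-\bar\omega\ \le\ C\Big(\frac1n-\frac1p\Big)\sum_{j\ne k}\Sigma_{jk}^2 .$$

Under Assumptions 1–3, sharing a weight matrix is therefore asymptotically free if and only if the squared correlations sum to $o(n)$.

Symmetry often resolves the infimum in (3). Below, $\circ$ is the entrywise product and $\iota$ is the vector of ones.

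**Proposition 2.** *Suppose that $\Sigma$ is invariant under a transitive group of coordinate permutations. Let $\zeta$ be the smallest eigenvalue of $\Omega\circ\Omega-\bar\omega^2\iota\iota'/p$. Then $V^*\ge\bar\omega+\gamma_I\zeta$. If $\zeta$ has an eigenvector $a$ with entries $\pm1$, equality holds and $A=\operatorname{diag}(a)$ is optimal.*

### 3.4 Many more regressors than observations

**Theorem 3.** *Suppose that Assumption 1 holds and $p/n\to\infty$.*

*(a) Let the rows of $\Omega$ have a bounded number of nonzero entries, and let $p^{-1}\sum_{j\ne k}\Sigma_{jk}^2$ be bounded away from zero. There is $c>0$ such that every shared-weight rule valid at sparsity one has, with probability tending to one,*

$$n\|m_j\|^2\ge c\min(p/n,\ \log p)\quad\text{for at least }cp\text{ indices }j .$$

*(b) If $p\log p=o(n^2)$, the rule with $K=X\Omega^2X'-\operatorname{tr}(\Omega)I_n$ is valid at every sparsity $s=o(\sqrt n/\log p)$ and has $V(M)=O_P(p/n)$.*

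To interpret the logarithm, let $\hat\Sigma=X'X/n$. The optimality conditions of the lasso give $\|\hat\Sigma(\hat\beta-\beta)\|_\infty=O_P(\lambda)$. Under Assumption 3, and at the sparsity in (b),

$$\hat\beta-\beta=\Omega\hat\Sigma(\hat\beta-\beta)+(I-\Omega\hat\Sigma)(\hat\beta-\beta)$$

is then $O_P(\sqrt{\log p/n})$ uniformly over coordinates. Once $p\ge n\log p$, part (a) says that the average length of a shared-weight interval cannot improve on this order.

## 4 Examples

This section evaluates the bound in two designs. The table is computed from limit formulas, not from simulation.

### 4.1 Toeplitz regressors

Let $\Sigma_{jk}=\rho^{|j-k|}$ with $0<\rho<1$, and let $p/n\to\phi\in(1,\infty)$. Put

$$\omega=\frac{1+\rho^2}{1-\rho^2},\qquad \gamma=\sqrt{\omega^2+\phi^2-1}-\omega .$$

**Corollary 1.** *In this design, with $\lambda$ as in Assumption 1,*

$$V^*\to\omega+\tfrac12(\omega^2-1)\gamma,$$

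*and the convex program (5) with $D=I$ attains this limit.*

*The scaled Moore-Penrose inverse has $V(M)\to\phi/\gamma$ in probability. If $\min(j,p-j)\to\infty$, it also satisfies*

$$(MX)_{j,j+1}\to\varrho=\frac{1+\gamma\omega-\phi}{\gamma\sqrt{\omega^2-1}}>0$$

*in probability, and the smallest coverage of $\mathcal I_j$ over $\|\beta\|_0\le1$ tends to zero.*

This is a counterexample to Theorem 2 of Boot and Nibbering (2017), which bounds these entries by a multiple of $\sqrt{\log p/n}$.

**Table 1: Limits for the Toeplitz design with $\rho=0.9$**

| $p/n$ | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|
| Unrestricted bound $\omega$ | 9.5 | 9.5 | 9.5 | 9.5 |
| Shared-weight bound $V^*$ | 12.5 | 16.5 | 62.7 | 200.2 |
| Moore-Penrose variance $\phi/\gamma$ | 22.9 | 12.8 | 4.2 | 2.4 |
| Moore-Penrose off-diagonal entry $\varrho$ | 0.20 | 0.33 | 0.65 | 0.78 |

Their Monte Carlo study uses this design with $n=100$ and $p=200$. For $\sigma=1$, the limit gives a Moore-Penrose standard error of 0.36, close to the 0.34–0.35 they report. The bound for a valid rule corresponds to 0.41. Their good average coverage is consistent with Corollary 1, since the failure concerns the few coefficients near a nonzero one.

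### 4.2 Correlated pairs

Let the regressors form independent pairs with unit variances and correlation $\rho$. The matrix in Proposition 2 has eigenvalue $\bar\omega^2\rho^2$ at $\iota$. Its other eigenvalues are $\bar\omega^2(1\pm\rho^2)$, and the smaller occurs at the alternating sign vector. Hence

$$V^*=\frac1{1-\rho^2}+\gamma_I\,\frac{\min(\rho^2,1-\rho^2)}{(1-\rho^2)^2}.$$

For $\rho^2>1/2$, it is optimal to scale the two members of a pair with opposite signs. No positive semidefinite $K$ produces such a scaling.

## 5 Conclusion

Using one weight matrix for all coefficients has an exact price, given by (3). The price is bounded when $p$ is proportional to $n$, and the bound can then be attained from the design alone. For locally correlated regressors, root-$n$ inference with a shared matrix is impossible as soon as $p/n$ diverges.

The results assume Gaussian regressors and a lasso penalty of the theoretical size, so they do not cover a cross-validated penalty. The exact constant is established only for bounded $p/n$. The joint minimization in (5) is not convex, although the convex version suffices in both examples.

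## A Properties of the regressor matrix

Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the constants in the assumptions. We use three facts about an $n\times m$ standard Gaussian matrix $Z$ with $m\ge n\ge2$.

**(G1)** With probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ are within $\sqrt n+u$ of $\sqrt m$ (Davidson and Szarek, 2001).

**(G2)** The pseudoinverse satisfies $\Pr\big(\|Z^+\|\ge ue\sqrt m/(m-n+1)\big)\le u^{-(m-n+1)}$ (Halko et al., 2011, Proposition A.3).

**(G3)** Let $f(Z)$ be $\ell$-Lipschitz in Frobenius norm on a set $\mathcal E$ of probability at least $1/2$. Then

$$\Pr\big(\mathcal E\cap\{|f-Ef|>u+\delta\}\big)\le2e^{-u^2/(2\ell^2)},\qquad\delta=C\big(\|f\|_{L^2}+\ell\big)\Pr(\mathcal E^c)^{1/2}.$$

For (G3), apply Gaussian concentration to an $\ell$-Lipschitz extension of $f$ from $\mathcal E$. The extension has variance at most $\ell^2$ and agrees with $f$ on $\mathcal E$, so its $L^2$ norm is at most $C(\|f\|_{L^2}+\ell)$. Cauchy-Schwarz then bounds the difference of the means by $\delta$.

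Write $X=Z\Sigma^{1/2}$ and $W=X/\sqrt n$, with columns $w_j$. Under Assumptions 1 and 2 there is $\theta>0$ such that

$$\mathcal E=\big\{\|W\|\le C,\ \ W_JW_J'\succeq cI\text{ for all column sets }J\text{ with }|J|\ge(1-\theta)p\big\}$$

has probability at least $1-Ce^{-cn}$. To see this, apply (G1) to each $J$ with $u$ a small multiple of $\sqrt n$. Then choose $\theta$ so small that there are at most $e^{u^2/4}$ such sets. By (G1) and (G2), every fixed moment of $\|W\|$ and $\|W^+\|$ is bounded for large $n$.

Under Assumption 1 alone, Gaussian tail bounds give, with probability tending to one,

$$\max_j\|x_j\|^2\le2\kappa n,\qquad\|X'\varepsilon\|_\infty/n\le3\sigma\sqrt{\kappa\log p/n}\le\lambda/2. \tag{6}$$

If $s\log p=o(n)$, the restricted eigenvalue condition also holds with probability tending to one (Raskutti et al., 2010). On these events, the standard lasso bound (Bickel et al., 2009) gives

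$$\|\hat\beta-\beta\|_1\le Cs\lambda\quad\text{whenever }\|\beta\|_0\le s. \tag{7}$$

## B Auxiliary lemmas

For $j\ne k$, let $r_{jk}=|m_j'x_k|/(\sqrt n\|m_j\|)$. Let $\psi(u)=\Pr(|N(u,1)|\le z_{\alpha/2})$.

**Lemma 1 (Coverage).** *Under Assumption 1, the coverage of $\mathcal I_j$ at $\beta=\sigma\sqrt{\log p/(\kappa n)}\,e_k$ is*

$$E\,\psi\big(r_{jk}\sqrt{(\log p)/\kappa}\big)+o(1),$$

*uniformly in $j\ne k$. Hence validity at sparsity one implies $\max_{j\ne k}\Pr(r_{jk}>1/\sqrt{\log p})\to0$.*

*Proof.* On (6), $\|X'y\|_\infty/n\le5\sigma\sqrt{\kappa\log p/n}<\lambda$. Thus $\hat\beta=0$ and $\hat\beta^c_j-\beta_j=\beta_km_j'x_k+m_j'\varepsilon$. Conditioning on $X$ gives the formula. The last claim holds because $\psi(0)=1-\alpha$ and $\psi$ is strictly decreasing on $[0,\infty)$. ∎

The first two statements of the next lemma are versions of known deterministic equivalents (Dereziński et al., 2020; Hastie et al., 2022). The third explains the choice of $\Lambda_A$. Let $R_A=(WA^{-2}W')^{-1}$. In Lemmas 2 and 3, constants may depend on $L$.

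**Lemma 2 (Expectations).** *Under Assumptions 1 and 2, uniformly over deterministic $A\in\mathcal A_L$,*

$$E\,\frac{\operatorname{tr}R_A}{n}=\frac1{\gamma_A}+O(n^{-1}),\qquad\|EP_A-T_A\|=O(n^{-1}),$$

$$\|E[M_AX]-I\|=O(n^{-1}),\qquad EV(M_A)=v(A)+O(n^{-1}).$$

*Proof.* Drop the subscript $A$. The matrix $Y=WA^{-1}$ has independent $N(0,S/n)$ rows, where $S^{-1}=A\Omega A$. We have $Y^+=Y'R$ and $P=Y^+Y$. Write $P^\perp=I-P$.

For a $p\times n$ matrix function $F(Y)$, Gaussian integration by parts gives

$$E[FY]=\frac1nE[\operatorname{div}F]\,S,\qquad(\operatorname{div}F)_{jk}=\sum_i\frac{\partial F_{ji}}{\partial Y_{ik}}. \tag{8}$$

The functions below are smooth on almost every coordinate line, because $p>n$. They and their derivatives are square integrable by Appendix A.

A term $G\,dY'\,H$ in $dF$ contributes $G\operatorname{tr}H$ to $\operatorname{div}F$. A term $G\,dY\,H$ contributes $GH'$. The differentials we need are

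$$dY^+=P^\perp dY'R-Y^+dY\,Y^+,\qquad dP=P^\perp dY'RY+Y^+dY\,P^\perp .$$

Let $\Gamma$ be deterministic with $\|\Gamma\|\le C$. As functions of $Z$, the quantities $n^{-1}\operatorname{tr}R$ and $n^{-1}\operatorname{tr}P\Gamma$ have gradients of norm at most $C\|R\|^{3/2}/n$ and $C\|R\|^{1/2}/n$. By the Gaussian Poincaré inequality, both have variance $O(n^{-2})$.

First take $F=Y^+$, for which $\operatorname{div}F=P^\perp\operatorname{tr}R-Y^+(Y^+)'$. With $h=E\operatorname{tr}R/n$, equation (8) gives $EP=h(I-EP)S+O(n^{-1})$ in operator norm. Hence

$$EP=hS(I+hS)^{-1}+O(n^{-1}).$$

The left side has trace $n$. The trace of $hS(I+hS)^{-1}$ equals $n$ at $h=1/\gamma$, and has derivative at least $cp$ for bounded $h$. Therefore $h=1/\gamma+O(n^{-1})$ and $EP=T+O(n^{-1})$.

Next take $F=P\Gamma Y'$, for which

$$\operatorname{div}F=nP\Gamma+P^\perp\operatorname{tr}(P\Gamma)+P\Gamma'P^\perp .$$

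Since $(I-T)S=\gamma T$, equation (8) yields

$$E[P\Gamma Y'Y]=T\Gamma S+\frac{\operatorname{tr}T\Gamma}{n}\,\gamma T+O(n^{-1}). \tag{9}$$

Choose $\Gamma=\Lambda A=T^{-1}\Omega A-\gamma tS^{-1}$. Then

$$T\Gamma S=A^{-1}-\gamma tT,\qquad\operatorname{tr}T\Gamma=pt-t\operatorname{tr}(I-T)=nt .$$

So (9) equals $A^{-1}+O(n^{-1})$. As $M_AX=P\Gamma Y'YA$, the third statement follows. The fourth follows from $pV(M_A)=\langle M_AX,\Lambda\rangle$ and $\operatorname{tr}\Lambda=pv(A)$. ∎

**Lemma 3 (Concentration).** *Under Assumptions 1 and 2, the suprema over $A\in\mathcal A_L$ of*

$$\Big|\frac{\operatorname{tr}R_A}n-\frac1{\gamma_A}\Big|,\qquad\frac1p\big|\operatorname{tr}A^{-2}(P_A-T_A)\big|,\qquad|V(M_A)-v(A)|$$

*are $o_P(1)$. For deterministic $A\in\mathcal A_L$, both $\|P_A-T_A\|_{\max}$ and $\|M_AX-I\|_{\max}$ are $O_P(\sqrt{\log p/n})$.*

*Proof.* On $\mathcal E$, the matrices $R_A$, $P_A$, $\sqrt nM_A$ and $M_AX$ are bounded in operator norm. By the identity $G^{-1}-H^{-1}=G^{-1}(H-G)H^{-1}$, they are $C/\sqrt n$-Lipschitz in $Z$ for the Frobenius norm. The entrywise bounds follow from (G3), Lemma 2 and a union bound.

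The three normalized traces, including $V(M_A)$, are then $C/n$-Lipschitz in $Z$. For fixed $A$ and $\epsilon>0$, a deviation of size $\epsilon$ on $\mathcal E$ has probability at most $2e^{-c\epsilon^2n^2}$ for large $n$.

Within each sign pattern, $\gamma_A$ is Lipschitz in $A$ for the operator norm, by implicit differentiation. The same then holds on $\mathcal E$ for the three displayed quantities. An $\epsilon$-net of $\mathcal A_L$ has at most $(C/\epsilon)^p=e^{o(n^2)}$ points, so a union bound completes the proof. ∎

**Definition (Clipping).** Let $A$ be nonsingular and diagonal with $\|A\|_F^2\le C_0p$, and let $0<\epsilon<1$. Put

$$L_\epsilon=2^{\lceil2C_0/\epsilon^2\rceil},\qquad\eta=\epsilon/L_\epsilon^2 .$$

Since $\sum_{l\ge0}4^l\,\#\{j:|a_j|>2^l\}\le\frac43C_0p$, some $L\in[1,L_\epsilon]$ satisfies

$$L^2|J|\le\epsilon^2p,\qquad J=\{j:|a_j|>L\}. \tag{10}$$

The *clipped matrix* $B$ keeps the signs of $A$ and moves each $|a_j|$ to the nearest point of $[\eta,L]$. It belongs to $\mathcal A_{1/\eta}$.

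**Lemma 4 (Bounded scalings suffice).** *Under Assumptions 1 and 2, for every $\delta>0$ there is a constant $L'$ such that $\min_{A\in\mathcal A_{L'}}v(A)\le V^*+\delta$.*

*Proof.* Let $\epsilon$ be small. Take $A$ with $v(A)\le V^*+\epsilon\le v(I)+1\le C$, scaled so that $\gamma_A=1$. The eigenvalues $\nu_i$ of $\Omega^{1/2}A\Omega^{1/2}$ satisfy $\sum_i(\nu_i-t_A)^2\le Cp$. After ordering, the eigenvalues $\xi_i$ of $A\Omega A$ satisfy $\xi_i\ge\nu_i^2/\kappa$.

If $t_A\neq0$, at most $Cp/t_A^2$ indices have $|\nu_i|<|t_A|/2$. Hence $n=\sum_i(1+\xi_i)^{-1}\le Cp/t_A^2$. It follows that $|t_A|\le C$ and $\|A\|_F^2\le Cp$, so we can clip $A$ to $B$.

Let $A_0$ be $A$ clipped from above only. Then $\|A_0\|\le L$ and $\|B-A_0\|\le\epsilon$. By (10),

$$\|A-A_0\|_*\le|J|^{1/2}\|A\|_F\le C\epsilon p/L .$$

Consequently $|t_B-t_A|\le C\epsilon$, and

$$\operatorname{tr}[(A\Omega)^2]\ge\operatorname{tr}[(A_0\Omega)^2]-2\|\Omega A_0\Omega\|\,\|A-A_0\|_*\ge\operatorname{tr}[(B\Omega)^2]-C\epsilon p .$$

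It remains to bound $\gamma_B$. Let $f_A(g)=\operatorname{tr}(I+g\Omega^{1/2}A^2\Omega^{1/2})^{-1}$, so that $f_A(\gamma_A)=n$. We have $B^2\succeq A_0^2$, and $A^2-A_0^2$ has rank $|J|$. Thus $f_B(g)\le f_A(g)+\epsilon^2p$. By Cauchy-Schwarz,

$$(p-n)^2=\Big(\sum_i\frac{\xi_i}{1+\xi_i}\Big)^2\le Cp\sum_i\frac{\xi_i}{(1+\xi_i)^2}.$$

Hence $-f_A'(g)\ge cp$ on $[1,2]$, and $\gamma_B\le1+C\epsilon^2$. Altogether, $v(B)\le V^*+C\epsilon$. ∎

## C Proofs

### C.1 Proof of Theorem 1

Work on $\mathcal E$. Since $V^*\le v(I)\le C$, we may assume $V(M)\le C$. Put $U=\sqrt nM$, with rows $u_j'$. Then $UW=MX$ and $\|U\|_F^2=pV(M)$.

Rescale $A=D^{-1}$ and $K$ so that

$$AU=W'K,\qquad\|K\|_F^2=p .$$

Then $a_ju_j=K'w_j$ and $a_j=w_j'Kw_j$, which gives

$$\|AU\|_F^2\le Cp,\qquad\|A\|_F^2\le Cp. \tag{11}$$

Fix $\epsilon\in(0,1)$ and clip $A$ to $B$, with $L$ and $J$ as in (10). Although $B$ is random, Lemma 3 applies uniformly on $\mathcal A_{1/\eta}$. Below, $c$ and $C$ do not depend on $\epsilon$, but the $o_P$ terms may.

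**Step 1: the nuclear norm of $K$ is large.** The set $J_0=\{j:|a_j|\le\|A\|_*/(\theta p)\}$ has at least $(1-\theta)p$ elements. Therefore

$$cp\le\|W_{J_0}'K\|_F^2=\sum_{j\in J_0}a_j^2\|u_j\|^2\le C\|A\|_*^2/p .$$

Also $\|A\|_*=\operatorname{tr}\big(KW\operatorname{sgn}(A)W'\big)\le C\|K\|_*$. Hence $\|K\|_*\ge cp$.

**Step 2: the implicit penalty is bounded.** Outside $J$ we have $|b_j|\ge|a_j|$, and on $J$ we have $|b_j|\ge1$. Thus

$$\|R_B^{-1/2}K\|_F^2=\|B^{-1}W'K\|_F^2\le\|U\|_F^2+\|AU\|_F^2\le Cp .$$

Since $\|K\|_*\le\|R_B^{1/2}\|_F\|R_B^{-1/2}K\|_F$, Step 1 gives $\operatorname{tr}R_B\ge cp$. By Lemma 3, with probability tending to one,

$$\gamma_B\le C,\qquad\|\Lambda_B\|\le CL^2. \tag{12}$$

**Step 3: clipping has a small effect.** Put $N=B^{-1}P_B^\perp\Lambda_BW'$. The definition of $P_B$ gives $WN=0$, so $\langle AU,N\rangle=\langle K,WN\rangle=0$. Therefore

$$\langle U,P_B^\perp\Lambda_BW'\rangle=\langle(B-A)U,N\rangle. \tag{13}$$

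By Lemma 3 and $I-T_B\preceq\gamma_BB\Omega B$,

$$\|B^{-1}P_B^\perp\|_F^2=\operatorname{tr}B^{-2}(I-T_B)+o_P(p)\le Cp+o_P(p).$$

With probability tending to one, the rows with $|a_j|<\eta$ thus contribute at most

$$\eta\|U\|_F\|N\|_F\le C\eta L^2p\le C\epsilon p$$

to the absolute value of (13).

By (12), each row of $N$ indexed by $J$ has norm at most $CL$. By (10) and (11), these rows contribute at most

$$\|AU\|_F\cdot CL|J|^{1/2}\le C\epsilon p .$$

The other rows contribute nothing, so (13) is at most $C\epsilon p$ in absolute value.

**Step 4: use of validity.** Let $|\Omega|$ be the matrix of absolute entries, and put $H=|\Omega|+|\Omega|^2$. This matrix is deterministic, and has bounded row sums by Assumption 3. Moreover $|(\Lambda_B)_{jk}|\le C_\epsilon H_{jk}$.

The matrix $UW-I$ has zero diagonal, and its other entries have modulus $r_{jk}\|u_j\|$. By Cauchy-Schwarz,

$$|\langle UW-I,\Lambda_B\rangle|\le C_\epsilon\|U\|_F\Big(\sum_{j\ne k}H_{jk}r_{jk}^2\Big)^{1/2}.$$

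We have $r_{jk}\le\|w_k\|$, which has bounded fourth moment. Lemma 1 therefore implies $\max_{j\ne k}Er_{jk}^2\to0$. It follows that

$$\langle U,\Lambda_BW'\rangle=\operatorname{tr}\Lambda_B+o_P(p)=pv(B)+o_P(p).$$

**Step 5: conclusion.** Let $U_B=\sqrt nM_B=P_B\Lambda_BW'$. Steps 3 and 4 give

$$\langle U,U_B\rangle\ge pv(B)-C\epsilon p-o_P(p).$$

Lemma 3 gives $\|U_B\|_F^2=pv(B)+o_P(p)$. Hence

$$V(M)\ge\frac{2\langle U,U_B\rangle-\|U_B\|_F^2}{p}\ge v(B)-C\epsilon-o_P(1).$$

Since $v(B)\ge V^*$ and $\epsilon$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 2

For deterministic $A\in\mathcal A_L$, Lemma 3 shows that $M_A$ is feasible in (5) with probability tending to one. It also gives $V(M_A)=v(A)+o_P(1)$. The final rescaling multiplies each row of the solution by $1+O(\mu)$. Hence $V(\hat M)\le v(A)+o_P(1)$, whether $D$ is free or held at $A^{-1}$. When $D$ is free, Lemma 4 gives $V(\hat M)\le V^*+o_P(1)$.

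With probability tending to one, $\|\hat MX-I\|_{\max}\le2\mu$. By (7), every entry of the last term in (1) is then at most $C\mu s\lambda=o(\sigma n^{-1/2})$. By (6), $\|m_j\|\ge1/\|x_j\|\ge cn^{-1/2}$.

The bias is therefore uniformly negligible relative to $\sigma\|m_j\|$. Since $m_j'\varepsilon/(\sigma\|m_j\|)$ is standard normal, coverage tends to $1-\alpha$, uniformly in $j$ and $\|\beta\|_0\le s$. ∎

### C.3 Proofs of Propositions 1 and 2

For Proposition 1, note that

$$p\big(v(A)-\bar\omega\big)=\gamma_A\min_t\|\Omega^{1/2}(A-t\Sigma)\Omega^{1/2}\|_F^2 .$$

The squared norm is within a factor $\kappa^2$ of $\|A-t\Sigma\|_F^2$. With $q=p^{-1}\sum_{j\ne k}\Sigma_{jk}^2\le\kappa^2$,

$$\|A-t\Sigma\|_F^2=\sum_j(a_j-t\Sigma_{jj})^2+pqt^2\ge cq\|A\|_F^2 .$$

Jensen's inequality applied to $\operatorname{tr}T_A=n$ gives $\gamma_A\operatorname{tr}(A\Omega A)/p\ge p/n-1$. This proves the lower bound. For the upper bound take $a_j=\Sigma_{jj}$ and $t=1$. Then $A\Omega A\succeq cI$, so $\gamma_A\le C(p/n-1)$.

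For Proposition 2, the map $G\mapsto\operatorname{tr}(I+\Omega^{1/2}G\Omega^{1/2})^{-1}$ is convex, decreasing and group invariant on nonnegative diagonal matrices. It equals $n$ at both $\gamma_AA^2$ and $\gamma_II$. Averaging $\gamma_AA^2$ over the group therefore gives $\gamma_A\|a\|^2/p\ge\gamma_I$.

All diagonal entries of $\Omega$ equal $\bar\omega$, so

$$v(A)-\bar\omega=\frac{\gamma_A}p\,a'\big(\Omega\circ\Omega-\bar\omega^2\iota\iota'/p\big)a\ge\gamma_I\zeta .$$

Here $\zeta\ge0$ because the quadratic form is a multiple of a variance. For an eigenvector of $\zeta$ with entries $\pm1$, we have $\gamma_A=\gamma_I$ and equality holds. ∎

### C.4 Proof of Theorem 3

**Part (a).** Scale $K$ so that $\|K\|_F=1$. Put $a_j=x_j'Kx_j$ and $\ell_j=\|K'x_j\|$, so that $\|m_j\|=\ell_j/|a_j|$. All statements below hold with probability tending to one. In particular $\|Z\|\le3\sqrt p$, which gives $\sum_j\ell_j^2\le Cp$.

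*The numerators.* For a fixed unit vector $u$, the variable $\|X'u\|_1$ has mean at least $cp$. It is a $\sqrt{\kappa p}$-Lipschitz function of a standard Gaussian vector, so it exceeds half its mean with probability at least $1-e^{-cp}$. As a function of $u$ it is $Cp$-Lipschitz. Since $p/n\to\infty$, a net with $e^{Cn}$ points gives

$$\|X'u\|_1\ge cp\|u\|\quad\text{for all }u .$$

Take $u=Kg$ with an independent standard Gaussian $g$, and average over $g$. As $E_g\|Kg\|\ge\sqrt{2/\pi}$, we obtain $\sum_j\ell_j\ge cp$. Together with $\sum_j\ell_j^2\le Cp$, this shows that

$$\ell_j\ge c\quad\text{for at least }cp\text{ indices}. \tag{14}$$

*A uniform bound for quadratic forms.* Define $\tilde x_j=\sum_{k\ne j}\Omega_{jk}x_k$ and $\pi_j=\Omega_{jj}\Sigma_{jj}-1$, so that $E\tilde x_jx_j'=-\pi_jI$. For any signs $\xi_j$, both

$$\sum_j\xi_j(x_jx_j'-\Sigma_{jj}I)\qquad\text{and}\qquad\sum_j\xi_j(\tilde x_jx_j'+\pi_jI)$$

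have the form $ZQZ'-\operatorname{tr}(Q)I$ with $\|Q\|\le C$.

The Frobenius norm of such a matrix has second moment at most $Cn^2p$. It is $C\sqrt p$-Lipschitz on $\{\|Z\|\le3\sqrt p\}$. By (G3) and a union bound over the $2^p$ sign vectors, all these norms are at most $C(n\sqrt p+p)$. Pairing with $K$ and maximizing over the signs gives

$$\frac1p\sum_j|a_j-\Sigma_{jj}\operatorname{tr}K|+\frac1p\sum_j|x_j'K\tilde x_j+\pi_j\operatorname{tr}K|\le C\Big(\frac n{\sqrt p}+1\Big)\le C\Delta, \tag{15}$$

where $\Delta=n/\sqrt p+\sqrt{n/\log p}$.

*The denominators.* The Schur complement formula gives $\kappa^{-2}\sum_{k\ne j}\Sigma_{jk}^2\le\pi_j\le\kappa^2$. Hence $\pi_j\ge c$ for a fixed fraction of the indices.

Each $\tilde x_j$ involves a bounded number of columns, and $|x_j'Kx_k|=\sqrt n\,\ell_jr_{jk}$. Lemma 1 therefore gives

$$|x_j'K\tilde x_j|\le C\ell_j\sqrt{n/\log p}$$

for all but $o_P(p)$ indices. By Markov's inequality, some index satisfies this bound together with $\pi_j\ge c$, $\ell_j\le C$ and $|x_j'K\tilde x_j+\pi_j\operatorname{tr}K|\le C\Delta$. It follows that $|\operatorname{tr}K|\le C\Delta$.

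By (15), $\sum_j|a_j|\le Cp\Delta$. At least half of the indices in (14) thus have $|a_j|\le C\Delta$. For these indices,

$$n\|m_j\|^2\ge cn/\Delta^2\ge c\min(p/n,\log p).$$

**Part (b).** Here $K=Z\Omega Z'-\operatorname{tr}(\Omega)I$. The Wishart identity

$$E[Z'Z\Omega Z'Z]=n(n+1)\Omega+n\operatorname{tr}(\Omega)I$$

gives $E[X'KX]=n(n+1)I$.

With probability at least $1-Ce^{-cn}$, we have $\|Z\|\le3\sqrt p$, $\max_j\|x_j\|\le C\sqrt n$ and $\|K\|\le C\sqrt{np}$. The last bound follows from Bernstein's inequality and a net of the unit sphere in $\mathbb R^n$. On this event the entries of $X'KX$ are $Cn\sqrt p$-Lipschitz in $Z$. By (G3),

$$\Big\|\frac{X'KX}{n(n+1)}-I\Big\|_{\max}=O_P\Big(\frac{\sqrt{p\log p}}n\Big)=o_P(1).$$

The same rate holds for $\|MX-I\|_{\max}$. Moreover $\max_j\|m_j\|=O_P(\sqrt p/n)$, so $V(M)=O_P(p/n)$.

For validity we also need a lower bound on $\|m_j\|$. Write $x_j=\Sigma_{jj}^{1/2}z$, where $z=Zb$ and $\|b\|=1$. Let $\Pi_z$ and $\Pi_b$ project orthogonally to $z$ and $b$. Then

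$$h=Z'z/\|z\|=\|z\|b+\Pi_bg,$$

with $g$ standard Gaussian and independent of $z$. We have $\Pi_zKz=\|z\|\,\Pi_zZ\Pi_b\Omega h$. Given $(z,h)$, its squared norm is distributed as $\|z\|^2\|\Pi_b\Omega h\|^2\chi^2_{n-1}$.

With probability at least $1-Ce^{-cn}$,

$$\|\Pi_b\Omega h\|\ge\|\Pi_bg\|/\kappa-\kappa\|z\|\ge c\sqrt p,$$

and hence $\|Kx_j\|\ge cn\sqrt p$. A union bound gives $\min_j\|m_j\|\ge c\sqrt p/n$ with probability tending to one. By (7), the bias in (1) divided by $\sigma\|m_j\|$ is uniformly $O_P(s\log p/\sqrt n)=o_P(1)$. ∎

### C.5 Proof of Corollary 1

The matrix $\Omega$ is tridiagonal, with interior diagonal $\omega$ and off-diagonal $-\omega_1$. Here $\omega_1=\rho/(1-\rho^2)$ and $\omega^2-4\omega_1^2=1$.

It differs in four entries from the corresponding circulant matrix. This change alters $v$ by $O(1/p)$, uniformly on each $\mathcal A_L$. By Lemma 4 it alters $V^*$ by $o(1)$.

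For the circulant, the matrix in Proposition 2 has eigenvalue $2\omega_1^2$ at $\iota$. Its other eigenvalues are at least $\omega^2-2\omega_1^2=1+2\omega_1^2$. Thus $A=I$ is optimal. The limit of $\gamma_I$ solves

$$\frac1\phi=\frac1{2\pi}\int_0^{2\pi}\frac{du}{1+\gamma\omega-2\gamma\omega_1\cos u}=(1+2\gamma\omega+\gamma^2)^{-1/2}.$$

This gives the stated $\gamma$ and the limit of $V^*$. Theorem 2 gives attainment with $D=I$.

For the scaled Moore-Penrose inverse, $(MX)_{jk}=(P_I)_{jk}/(P_I)_{jj}$. By Lemma 3 we may replace $P_I$ by $T_I$. The matrix $I+\gamma_I\Omega$ is strictly diagonally dominant. By a Neumann series, the entries of $T_I$ far from both ends therefore converge to those of the infinite Toeplitz inverse.

The diagonal of that inverse is $1/\phi$. Its first off-diagonal $T_1$ satisfies $(1+\gamma\omega)/\phi-2\gamma\omega_1T_1=1$, which gives $\phi T_1=\varrho$. This is positive because $(1+\gamma\omega)^2-\phi^2=4\gamma^2\omega_1^2$.

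On $\mathcal E$, the quantities $\|R_Iw_j\|$ and $1/(P_I)_{jj}$ are uniformly bounded with probability tending to one. Lemma 3 then gives

$$V(M)=\frac1p\sum_j\frac{\|R_Iw_j\|^2}{(P_I)_{jj}^2}=\frac{\phi^2}p\operatorname{tr}R_I+o_P(1)=\frac\phi\gamma+o_P(1).$$

The same bounds show that $r_{j,j+1}\ge c$ with probability tending to one. By Lemma 1, the coverage of $\mathcal I_j$ at $\beta=\sigma\sqrt{\log p/(\kappa n)}\,e_{j+1}$ tends to zero. ∎
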